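# A Model-Free Algorithm with Polylogarithmic Regret and Zero Violation for Average-Reward Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a model-free reinforcement learning (RL) algorithm for ergodic average-reward Constrained Markov Decision Processes (CMDPs). Once the horizon $K$ exceeds $\tilde O(\kappa^2SA/\delta^2)$, it has zero constraint violation and $\tilde O(\kappa\sqrt{SAK}/\delta)$ regret. Here $S$ and $A$ count states and actions, $\kappa$ is a span bound, and $\delta$ is the Slater constant. For every such CMDP and all but finitely many constraint thresholds, the regret of the same algorithm is polylogarithmic in $K$. Lower bounds show that the exceptional thresholds cannot be removed.

## Introduction

Many learning systems run without resets and must keep a long-run measure of safety or service above a prescribed level. Average-reward CMDPs (Altman 1999) describe such tasks. When the dynamics are unknown, a learner is judged by the reward it loses and by its cumulative constraint violation.

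Algorithms that estimate the transition kernel reach $\tilde O(\sqrt K)$ regret. Their violation is constant or zero in ergodic models (Chen, Jain, and Luo 2022; Agarwal, Bai, and Aggarwal 2022) and $\tilde O(\sqrt K)$ in weakly communicating models (Yu, Bae, and Lee 2026). Logarithmic regret is known for non-degenerate bandits with knapsacks (Flajolet and Jaillet 2015; Kumar and Kleinberg 2022). It is also known for discounted CMDPs, by re-solving an estimated linear program (Jiang and Ye 2024).

Model-free algorithms store only $\tilde O(SA)$ numbers and estimate no kernel. Triple-QA (Wei, Liu, and Ying 2022) has regret $\tilde O(\kappa\sqrt{SA}K^{5/6}/\delta)$ and zero expected violation once $K$ exceeds $\tilde O((\kappa^2SA/\delta^2)^3)$. For linear CMDPs, (Ghosh, Zhou, and Shroff 2023) give an efficient algorithm with exponent $3/4$, and one with exponent $1/2$ and zero violation under uniform mixing and further assumptions. To our knowledge, no model-free guarantee in this setting goes below $\sqrt K$. We therefore ask:

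*Can a model-free algorithm for average-reward CMDPs have polylogarithmic regret, while keeping zero violation and a $\sqrt K$ worst-case guarantee?*

We show that it can, except at finitely many thresholds. Table 1 lists the closest results.

| | Algorithm | Regret | Violation |
|---|---|---|---|
| Model-based | (Chen, Jain, and Luo 2022) | $\tilde O(\sqrt K)$ | $\tilde O(1)$ |
| Model-based | (Agarwal, Bai, and Aggarwal 2022) | $\tilde O(\sqrt K)$ | 0 |
| Model-based* | (Yu, Bae, and Lee 2026) | $\tilde O(\sqrt K)$ | $\tilde O(\sqrt K)$ |
| Model-free | (Wei, Liu, and Ying 2022) | $\tilde O(K^{5/6})$ | 0 |
| Model-free | (Ghosh, Zhou, and Shroff 2023) | $\tilde O(\sqrt K)$ | 0 |
| Model-free | **This paper** | $\tilde O(\min\{\sqrt K,1/d\})$ | 0 |

Table 1: Dependence on $K$ in ergodic CMDPs (* weakly communicating). The number $d$ is the distance from the threshold to a finite set determined by the model. The notation $\tilde O$ hides powers of $\log K$ and, in this table, other model parameters.

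Several ingredients come from earlier work.

- Steering a multiplier by the accumulated deficit of a tightened constraint follows (Wei, Liu, and Ying 2022).
- Reference value functions give $\sqrt K$ model-free regret without constraints in (Zhang and Xie 2023). The dyadic decomposition of value iterates that we use appears, with a simulator, in (Chen, Lu, and Zhang 2026).
- Adjusting the threshold to the remaining budget is the re-solving idea (Jasin and Kumar 2012).
- The $\sqrt K$ price of degeneracy is familiar from bandits with knapsacks (Flajolet and Jaillet 2015).

We add a polylogarithmic bound on the total *squared* Bellman error along a trajectory, and a self-refining ladder that tracks the constraint with $O(\log K)$ multipliers at a time.

## Preliminaries

The model has $S$ states, $A$ actions, an unknown kernel $p$, and unknown reward and utility functions $r,g$ with values in $[0,1]$. At step $k$ the agent takes $a_k$ in state $s_k$ and observes $r_k=r(s_k,a_k)$, $g_k=g(s_k,a_k)$ and $s_{k+1}\sim p(\cdot|s_k,a_k)$. As in (Wei, Liu, and Ying 2022), every stationary policy induces an irreducible chain. Write $P_{sa}y=\sum_{s'}p(s'|s,a)y(s')$ and $sp(y)=\max y-\min y$.

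With $q$ ranging over stationary occupancy measures, define
$$F(x)=\max\{q\cdot r:\ q\cdot g\ge x\}.\tag{1}$$
Given a threshold $\rho\in[0,1]$, put $J^*=F(\rho)$. Call $X_k=\sum_{i\le k}(g_i-\rho)$ the *surplus*. The performance measures are
$$\text{Regret}(K)=\mathbb E\sum_{k=1}^K(J^*-r_k),\qquad \text{Violation}(K)=-\mathbb E X_K.\tag{2}$$
Zero violation means $\text{Violation}(K)\le0$.

**Assumption 1** (Slater's condition). *Some occupancy measure has $q\cdot g\ge\rho+\delta$, where $\delta>0$.*

A stationary policy $\pi$ has rates $J_r^\pi,J_g^\pi$ and relative value functions $v^\pi,w^\pi$ satisfying
$$J_r^\pi+v^\pi=r^\pi+P^\pi v^\pi,\qquad J_g^\pi+w^\pi=g^\pi+P^\pi w^\pi.\tag{3}$$
Fix optimal policies $\pi^*$ and $\pi^+$ for the thresholds $\rho$ and $\rho+\delta/2$. Write $v,w$ for $v^{\pi^*},w^{\pi^*}$. The agent knows an integer $\kappa\ge1$ that bounds the spans of $v,w,v^{\pi^+},w^{\pi^+}$. If $\delta\le\rho$, which can be arranged for $\rho>0$ by decreasing $\delta$, the constant $\kappa$ of (Wei, Liu, and Ying 2022, Eq. (17)), rounded up, is such a bound.

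We represent the multiplier $\lambda=e^t-1$ by $t\ge0$ and put
$$f_t=e^{-t}r+(1-e^{-t})g,\qquad b_t=e^{-t}J^*+(1-e^{-t})\rho.\tag{4}$$
The unconstrained MDP with reward $f_t$ has a solution $h_t$ of its average-reward optimality equation (Puterman 1994, Section 8.4). We normalize it by $\min h_t=0$.

By LP duality there is $\lambda^*\ge0$ with $\max_q q\cdot(r+\lambda^*(g-\rho))=J^*$. Let $t^*=\ln(1+\lambda^*)$ and $h^*=h_{t^*}$. The optimal rate for $f_{t^*}$ is $b_{t^*}$, so the *gaps*
$$\Delta(s,a)=b_{t^*}+h^*(s)-f_{t^*}(s,a)-P_{sa}h^*\tag{5}$$
are nonnegative.

Three further quantities enter only the polylogarithmic bound.

- $\Delta_0$ is the smallest positive number among $1$, $\lambda^*$ and the gaps.
- $\tau$ is an integer bound, over all policies and all $s,s'$, on the expected number of steps (at least one) needed to reach $s'$ from $s$. It is finite because all stationary policies reach every state (Bertsekas and Tsitsiklis 1991).
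- $d$ is the distance from $\rho$ to the nearest *breakpoint* of $F$. The function $F$ is concave and piecewise linear. Its finitely many breakpoints are the points where its slope changes and the right end of its domain.

The agent knows none of $\delta,\Delta_0,\tau,d$. Optimal policies need not be unique.

## Optimistic Q-Learning on a Ladder of Multipliers (Ladder-Q)

The algorithm uses the parameters
$$L=\lceil\log_2K\rceil,\quad \iota=8L,\quad H=2\kappa,\quad \Gamma=40SAH^2\iota L^3,\quad n_0=(600L)^2\Gamma.\tag{6}$$
It has three layers. A *trial* tries to earn $f_t$ at a target rate, a *learner* chooses the targets for one $t$, and the *ladder* chooses $t$.

**Trials.** A trial with target $J$ starts from $Q\equiv H$ and keeps $V(s)=\max_aQ(s,a)$. It acts greedily, breaking ties in a fixed order. Number its own steps $i=0,1,\dots$, and let $V^i$ be its value function before step $i$. With $i_j=2^j\lfloor i/2^j\rfloor$,
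$$V^i=H-\sum_{j=0}^{L-1}D_j,\qquad D_j=V^{i_{j+1}}-V^{i_j}.\tag{7}$$
The function $D_j$ stays fixed during the *level-$j$ block* $[i_j,i_j+2^j)$.

Suppose step $i$ uses $(s,a)$. Let $N_j\ge1$ count the visits to $(s,a)$ so far in the current level-$j$ block. Let $\hat\mu_j$ be the average of $D_j$ over the states that followed these visits. The update is
$$\underline\mu_j=\Big(\big(\sqrt{\hat\mu_j}-\sqrt{H\iota/N_j}\big)^+\Big)^2,\tag{8}$$
$$Q(s,a)\leftarrow\min\Big\{Q(s,a),\ f_t(s,a)-J+H-\sum_j\underline\mu_j\Big\}.\tag{9}$$
If this makes $V(s)$ negative, the trial *fails* and ends.

**Learners.** A learner keeps a ceiling $U$, initially $1$. It divides its own steps into stages $m=0,1,\dots$ of length $4^m\Gamma$. Stage $m$ begins a new trial with target $J=U-2^{-m}$. Whenever a trial fails, the learner sets $U\leftarrow J$ and begins a new trial with target $U-2^{-m}$. A paused learner keeps all its data.

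**The ladder.** The horizon is cut into frames of lengths
$$n_0,\ 4n_0,\ \dots,\ 4^Mn_0,\ n_{\rm mid},\ 4^Mn_0,\ \dots,\ 4n_0,\ n_0,$$
where $M$ is the largest integer that leaves $n_{\rm mid}\ge4^{M+1}n_0$. Then $n_{\rm mid}<24\cdot4^Mn_0$. The frames up to and including the middle one are *growing*, and the others are *shrinking*.

A ladder is a finite set of *rungs* in $[0,L]$. An *edge* $I$ is the interval between adjacent rungs, and $|I|$ is its length.

**Algorithm 1: Ladder-Q**

Set $t_\circ=0$. For each frame, with length $n$ and starting surplus $X$:

1. Set $B=\sqrt{\Gamma n}$, $R=20LB$ and $x=\rho+\text{clip}(6R-X)/n$, where clip projects onto $[-30R,30R]$.
2. Take as rungs the points of $\{0,1,\dots,L\}\cup\{t_\circ\}\cup\{t_\circ\pm2^{-j}:1\le j\le L\}$ that lie in $[0,L]$. Give each a new learner. Set $t=t_\circ$ and $Z=0$.
3. At each step of the frame, let the learner of rung $t$ act and update, and set $Z\leftarrow Z+g_k-x$.
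   - If $Z\ge B$ and $t>0$, move down one rung. If $Z\le-B$ and $t<L$, move up one rung.
   - After a move across an edge $I$, set $Z=0$. If $I$ has been crossed at least $5000L/|I|$ times and the frame has had fewer than $5L$ splits, *split* $I$. Its midpoint becomes a rung with a new learner, and the two new edges start with zero crossings.
4. Let $t_\circ$ be a rung on which the frame spent the most steps.

At most $9L$ learners exist at once. Each stores $O(SAL)$ numbers, so the memory is $O(SA\log^2K)$. If tables are reset and old values of $V$ are saved lazily, using time stamps, a step takes $O(A+\log K)$ operations.

**Theorem 1.** *Let $K_0=6n_0/\delta^2=O(\kappa^2SA\log^6K/\delta^2)$ and assume $K\ge5K_0$. Algorithm 1 has the following guarantees, with absolute constants in $O(\cdot)$.*

*(a) $\mathrm{Violation}(K)\le0$. Moreover, with probability at least $1-K^{-2}$, $X_k\ge0$ for all $K_0\le k\le K$.*

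*(b) For every threshold,*
$$\mathrm{Regret}(K)\le O\Big(\frac{\kappa\sqrt{SAK}}{\delta}\log^4K\Big).$$

*(c) If $\rho$ is not a breakpoint, then also*
$$\mathrm{Regret}(K)\le O\Big(\frac{\kappa^2SA\,\tau^3}{\delta^2\Delta_0^2\,d}\log^9K\Big).$$

Breakpoints are a real obstruction. Call an interior breakpoint $\rho_0$ *noisy* if the function $w$ of an optimal policy at $\rho_0$ is nonconstant on the support of every $p(\cdot|s,a)$. This holds, for example, when all transition probabilities are positive and $\rho_0$ is not a value of $g$.

**Theorem 2.** *Fix a model with a noisy breakpoint $\rho_0$, and let $\rho_0+2d_0$ be the next breakpoint. There are $c,c'>0$, depending only on the model and $\rho_0$, with the following properties.*

*(a) Let $\rho=\rho_0$. Suppose an algorithm has $\mathrm{Violation}(K)\le0$ under every kernel $p'$ with $|p'-p|\le p/\sqrt K$ entrywise. Then its regret under $p$ is at least $c\sqrt{K/\log K}-c'$.*

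*(b) Let $\rho=\rho_0+d$ with $0\le d\le d_0$. Suppose an algorithm, which may know the model, keeps $X_k\ge0$ for all $K/2\le k\le K$ with probability at least $1-1/K$. Then its regret is at least $c\min\{\sqrt K,1/d\}-c'$.*

For $\rho\in(\rho_0,\rho_0+d_0]$ one may take $\delta=d_0$ and, by Lemma 11 below, $\kappa=\tau$. The number $\Delta_0$ is constant on this interval. Hence the rate $\min\{\sqrt K,1/d\}$ is optimal there, up to logarithms, among algorithms with the guarantee of Theorem 1(a).

## Proof of the Main Theorem

### Notations

We write $\lesssim$ for inequality up to an absolute constant. Put $\Delta_k=\Delta(s_k,a_k)$ and $\mathcal D_ky=P_{s_ka_k}y-y(s_k)$.

At step $k$, let $t_k,J_k,V_k$ be the active rung, target and value function. Let $V_k'$ be the same learner's value function after the step, with $V'_k\equiv H$ if the trial ends.

A number $J$ is *certified* at $t$ if some $h:\mathcal S\to[0,H]$ satisfies
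$$\max_a\{f_t(s,a)-J+P_{sa}h\}\ge h(s)\quad\text{for all }s.$$
By compactness there is a largest certified number $\bar J_t\in[0,1]$. Every smaller number is certified too.

With $t=t_k$, define
$$\varepsilon_k=\big(J_k-f_t(s_k,a_k)-\mathcal D_kV_k\big)^+,\qquad \xi_k=(\bar J_t-J_k+\varepsilon_k)^+,\qquad \nu_k=\big(V_k(s_{k+1})-V_k'(s_{k+1})\big)^+.$$
Thus $\varepsilon_k$ is the Bellman error, and
$$f_t(s_k,a_k)+\mathcal D_kV_k\ \ge\ J_k-\varepsilon_k\ \ge\ \bar J_t-\xi_k.\tag{10}$$

Let $z_t=1-e^{-|t-t^*|}$ and $\sigma_t=\text{sign}(t-t^*)$. A rung is *near* if $|t-t^*|\le\omega:=\Delta_0/(8\tau)$. A frame is *long* if
$$B\ge B_0:=\frac{C L^3\tau^3\Gamma}{\delta d\Delta_0^2},$$
where $C$ is a sufficiently large absolute constant. Other frames are *short*. If $d=0$, all frames are short. The long frames are consecutive and nonrandom, and the first and last frames are short. The values of $B$ in adjacent frames differ by a factor between $2$ and $5$.

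A *run* is a maximal interval of a frame spent on one rung. It is *completed* if it ends in a move. Since $n\ge n_0$,
$$n|x-\rho|\le600LB,\qquad |g_k-x|\le2.\tag{11}$$
So a completed run has at least $B/2$ steps, and its final $|Z|$ exceeds $B$ by at most $2$. A frame has at most $2n/B=2B/\Gamma$ completed runs, and their overshoots total at most $B$. At most $14L$ edges ever exist in a frame.

The assumption on $K$ gives $L\ge12$ and $\sum_{i\le K}1/i\le L$. There are at most $L$ frames, and at most $L$ stages per learner.

Lemmas 4–10 hold on an event $\mathcal G$ of probability at least $1-K^{-2}$, defined in Lemma 13. All lemmas are proved in the supplementary material.

### Regret Analysis

Definition (5) gives
$$J^*-r_k=e^{t^*}\Delta_k+\lambda^*(g_k-\rho)+e^{t^*}\mathcal D_kh^*.\tag{12}$$
Applying this identity in the long frames, we obtain
$$\text{Regret}(K)=\mathbb E\sum_{\rm short}(J^*-r_k)+e^{t^*}\mathbb E\sum_{\rm long}\Delta_k+\lambda^*\mathbb E\sum_{\rm long}(g_k-\rho)+e^{t^*}\mathbb E\sum_{\rm long}\mathcal D_kh^*.\tag{13}$$
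Lemma 12 gives $\lambda^*\le1/\delta$ and $sp(h^*)\le\kappa$. The last term telescopes in expectation and is at most $2\kappa/\delta$.

For the first term, we start with the rates that a learner can aim for.

**Lemma 3.** *For every $t\ge0$, $\ \bar J_t\ge b_t+z_td/\tau$ and $\bar J_t\ge(1-e^{-t})(\rho+\delta/2)$.*

The next bound does not depend on how long a trial lasts. Both regret rates rest on it.

**Lemma 4.** *A trial with a certified target does not fail. Every trial satisfies $\sum(\varepsilon_k^2+\nu_k^2)\le\Gamma$ and $\sum\nu_k\le SH$.*

**Lemma 5.** *Every learner satisfies $U\ge\bar J_t$ and $\sum(\xi_k+\nu_k)\le2LB$. Over any consecutive steps of one learner,*
$$\sum(\xi_k+\mathcal D_kV_k)\le3LB.\tag{14}$$
*A learner on a near rung makes at most $14L$ trials and satisfies $\sum(\xi_k+\nu_k)^2\le45L\Gamma$.*

To see how the ladder moves, put $\alpha=\min\{1,e^{t-t^*}\}$, $\alpha'=\min\{1,e^{t^*-t}\}$ and
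$$y_k=\alpha V_k+\alpha'(H-h^*),$$
which takes values in $[0,2H]$. Multiply (10) by $\alpha$ and subtract $\alpha'$ times the inequality $f_{t^*}(s_k,a_k)+\mathcal D_kh^*\le b_{t^*}$. The rewards cancel because $\alpha e^{-t}=\alpha'e^{-t^*}$. Since $\alpha-\alpha'=\sigma_tz_t$, we get
$$\sigma_tz_t(g_k-\rho)+\mathcal D_ky_k\ \ge\ \alpha(\bar J_t-b_t)-\xi_k.\tag{15}$$
This inequality makes moves away from $t^*$ rare, so only edges close to $t^*$ are crossed often.

**Lemma 6.** *Every edge $I$ is split as soon as it has been crossed $5000L/|I|$ times.*

An upward and a downward crossing of the same edge cancel up to a term proportional to its length. This yields the regret of a frame.

**Lemma 7.** *In every frame, for $\lambda\in\{0,\lambda^*\}$,*
$$\sum_k\big[J^*-r_k-\lambda(g_k-\rho)\big]+\sum_k(\bar J_{t_k}-b_{t_k})\lesssim L^2B/\delta.\tag{16}$$

Take $\lambda=0$ and note that the second sum is nonnegative. The values of $B$ over all frames sum to $O(\sqrt{\Gamma K})$, and $\mathcal G^c$ contributes at most $1$ to the regret. This proves Theorem 1(b).

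From now on let $d>0$. The values of $B$ over the short frames sum to at most $4B_0$. So on $\mathcal G$ the first sum in (13) is $O(L^2B_0/\delta)$.

With $\lambda=\lambda^*$, (16) shows that a frame spends little time far from $t^*$. The next ladder is therefore centered close to $t^*$.

**Lemma 8.** *A long frame uses only near rungs.*

**Lemma 9.** *In a long frame, $\sum_k\Delta_k\lesssim\tau^3L^3\Gamma/\Delta_0$.*

On $\mathcal G$, the second term of (13) is thus $O(\tau^3L^4\Gamma/(\delta\Delta_0))$.

The third term is the price of unspent surplus. The shrinking frames keep it small.

**Lemma 10.** *Consider a frame with starting surplus $X$.*

*(i) After $\ell$ of its steps, the surplus is at least $X+\ell\min\{x-\rho,\delta/2\}-R$. In particular, it is at least $\min\{X,6R\}-R$.*

*(ii) If the frame is growing, then $X\ge-R$.*

*(iii) If the frame does not use rung $0$, its final surplus is at most $7R+(X-36R)^+$.*

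The third term vanishes if $\lambda^*=0$. Otherwise $t^*\ge\Delta_0\ln2>\omega$, so long frames avoid rung $0$. The previous frame's $R$ is at most five times the current one. By (iii), the quantity $(\text{final surplus}-7R)^+$ therefore does not increase in a long frame. Applying (ii) to the first long frame gives
$$\sum_{\rm long}(g_k-\rho)\le7R_{\rm last}+R_{\rm first}\lesssim LB_0.$$
The last step holds because the first and last long frames are adjacent to short ones.

On $\mathcal G^c$ the first three terms of (13) total at most $K(1+2\kappa/\delta)\le K^2$. Altogether,
$$\text{Regret}(K)\lesssim\frac{L^2B_0}{\delta}+\frac{\tau^3L^4\Gamma}{\delta\Delta_0}\lesssim\frac{\kappa^2SA\,\tau^3L^9}{\delta^2\Delta_0^2\,d},$$
which is Theorem 1(c).

### Constraint Violation Analysis

Work on $\mathcal G$. Consider a growing frame with $n\ge n_0/\delta^2$. By Lemma 10(ii), $6R-X\le7R\le n\delta/2$. Hence $x-\rho\le\delta/2$ and $n(x-\rho)\ge6R-X$. By Lemma 10(i), the frame ends with surplus at least $5R$.

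Since $K\ge5K_0$, the first such frame has length below $4n_0/\delta^2$ and ends before step $K_0$. Every later growing frame starts with $X\ge R$, so its surplus stays nonnegative by Lemma 10(i). By induction, every shrinking frame starts with $X\ge10R$ and keeps its surplus at least $5R$.

Thus on $\mathcal G$ we have $X_k\ge0$ for all $k\ge K_0$, and $X_K\ge1$. Since $X_K\ge-K$ always,
$$\text{Violation}(K)\le-(1-K^{-2})+K^{-1}\le0.$$
This proves Theorem 1(a). □

## Conclusion

Ladder-Q lowers the $K^{5/6}$ regret of Triple-QA to a polylogarithmic one at all but finitely many thresholds, and to $\tilde O(\sqrt K)$ at every threshold. It has zero violation from a much shorter horizon, and with high probability along the realized trajectory.

Its memory exceeds that of Triple-QA by a factor $O(\log^2K)$, and its constants are not tuned for practice. We do not claim that the dependence on $\kappa,\tau,\Delta_0$ or the powers of $\log K$ are optimal. Several constraints and non-ergodic models are not covered.

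## References

Agarwal, M.; Bai, Q.; and Aggarwal, V. 2022. Concave utility reinforcement learning with zero-constraint violations. *TMLR*.

Altman, E. 1999. *Constrained Markov Decision Processes*. CRC Press.

Bertsekas, D. P.; and Tsitsiklis, J. N. 1991. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 16(3).

Chen, L.; Jain, R.; and Luo, H. 2022. Learning infinite-horizon average-reward Markov decision processes with constraints. In *ICML*.

Chen, Z.; Lu, C.; and Zhang, Z. 2026. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.

Flajolet, A.; and Jaillet, P. 2015. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

Ghosh, A.; Zhou, X.; and Shroff, N. 2023. Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. In *ICLR*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*, 58(301).

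Jasin, S.; and Kumar, S. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*, 37(2).

Jiang, J.; and Ye, Y. 2024. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.

Kumar, R.; and Kleinberg, R. 2022. Non-monotonic resource utilization in the bandits with knapsacks problem. arXiv:2209.12013.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Wei, H.; Liu, X.; and Ying, L. 2022. A provably-efficient model-free algorithm for infinite-horizon average-reward constrained Markov decision processes. In *AAAI*.

Yu, K.; Bae, S.; and Lee, D. 2026. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.

Zhang, Z.; and Xie, Q. 2023. Sharper model-free reinforcement learning for average-reward Markov decision processes. In *COLT*.

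# Supplementary Materials

## Auxiliary Lemmas

**Lemma 11.** *If $y\le\theta+P^\pi y$ for a stationary policy $\pi$ and a constant $\theta\ge0$, then $sp(y)\le\tau\theta$.*

*Proof.* Under $\pi$, the process $y(s_k)+k\theta$ is a submartingale with bounded increments. Start it at a maximizer of $y$ and stop it on reaching a minimizer. □

**Lemma 12.** *(i) We have $\lambda^*\le1/\delta$ and $\lambda^*(J_g^{\pi^*}-\rho)=0$. The policy $\pi^*$ uses only pairs with zero gap. Up to a constant, $h^*=e^{-t^*}v+(1-e^{-t^*})w$, so $sp(h^*)\le\kappa$.*

*(ii) If $t$ is near, then $\|f_t-f_{t^*}\|_\infty\le\omega$ and $sp(h_t)\le H$. Moreover $\bar J_t$ is the optimal rate for $f_t$, and $\bar J_t\ge b_{t^*}-\omega$.*

*Proof.* (i) The Slater point gives $\lambda^*\delta\le J^*\le1$. For any occupancy measure $q$, (5) gives
$$0\le e^{t^*}q\cdot\Delta=J^*-q\cdot r-\lambda^*(q\cdot g-\rho).\tag{17}$$
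For the occupancy measure of $\pi^*$ the right side is nonpositive, so it is zero. Every state has positive mass, so $\pi^*$ uses only zero-gap pairs. Hence $h^*$ solves the Poisson equation of $\pi^*$ for $f_{t^*}$. That solution is unique up to a constant.

(ii) The bound on $f_t-f_{t^*}$ follows from (4). The two optimal rates then differ by at most $\omega$. Let $\pi$ be greedy for $h_t$. Subtracting the two optimality equations gives
$$h_t-h^*\le2\omega+P^\pi(h_t-h^*).$$
By Lemma 11, $sp(h_t)\le\kappa+2\omega\tau\le H$. So $h_t$ certifies the optimal rate. No larger number is certified, because the greedy policy of a certificate for $J$ earns at least $J$. □

**Lemma 13.** *Let $\mathcal G$ be the event on which the following four statements hold. Then $\mathbb P(\mathcal G)\ge1-K^{-2}$.*

*(G1) In every update and at every level, $\mu_j=P_{sa}D_j$ satisfies*
$$0\le\mu_j-\underline\mu_j\le4\sqrt{H\iota\mu_j/N_j}.$$

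*(G2) Over any $\ell$ consecutive steps of one learner,*
$$\sum\mathcal D_kV_k\le\sum\nu_k+\tfrac1{10}\sqrt{\Gamma\ell},\qquad\Big|\sum\mathcal D_kh\Big|\le\tfrac1{10}\sqrt{\Gamma\ell}.$$
*The second bound holds for $h=h^*$, and for $h=h_t$ if the learner's rung $t$ is near.*

*(G3) In every run on a rung $t$ with $\eta:=36H\iota/(z_tB)\le1$,*
$$\sum\mathcal D_ky_k\le\eta\sum(\mathcal D_ky_k)^-+2\sum\nu_k+z_tB/2.$$

*(G4) Any $T=3\tau\iota$ consecutive steps visit every state.*

*Proof.* (G1) Condition on the history at the start of a block. Then $D_j$ is fixed, with values in $[0,H]$. The states following the learner's later visits to $(s,a)$ form an initial segment of an i.i.d. sequence.

Consider $N$ i.i.d. variables in $[0,1]$ with mean $\mu$. The probability that their average is at least $u\ge\mu$, or at most $u\le\mu$, is at most $e^{-N\,\mathrm{kl}(u,\mu)}$ (Hoeffding 1963, Theorem 1). Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(u,\mu)\ge(\sqrt u-\sqrt\mu)^2$.

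For each value of $N_j$, we therefore have $|\sqrt{\hat\mu_j}-\sqrt{\mu_j}|\le\sqrt{H\iota/N_j}$ except with probability $2e^{-\iota}$. In that case
$$0\le\sqrt{\mu_j}-\sqrt{\underline\mu_j}\le2\sqrt{H\iota/N_j},$$
which implies (G1). There are at most $K^2SAL\le K^3$ choices of starting step, count, pair and level.

(G2) Let $Y_k$ be $V_k$ or $\pm h$, and write
$$\mathcal D_kY_k=[P_{s_ka_k}Y_k-Y_k(s_{k+1})]+[Y_k(s_{k+1})-Y_k(s_k)].$$
Fix the first step and $\ell$. Which learner acts is known before each transition. By the Azuma–Hoeffding inequality, the first brackets sum to at most $H\sqrt{\iota\ell}$ except with probability $e^{-2\iota}$. There are at most $5K^2$ such events.

The $\ell$ steps meet at most $2+2\ell/B\le3\sqrt\ell$ runs. In each run the second brackets telescope to at most $H$, plus $\sum\nu_k$ when $Y_k=V_k$. Finally, $H\sqrt\iota+3H\le\sqrt\Gamma/10$.

(G3) Put $W=2H$ and $\phi(u)=u+\eta u^2/(2W)$. On $[0,W]$ this function is increasing and $2$-Lipschitz. Let $\mathrm{Var}_k$ be the variance of $y_k$ under $p(\cdot|s_k,a_k)$. Expanding $\phi$ at $y_k(s_k)$ gives
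$$\mathcal D_k\phi(y_k)\ge\mathcal D_ky_k-\eta(\mathcal D_ky_k)^-+\frac{\eta}{2W}\mathrm{Var}_k.$$

The martingale differences $P_{s_ka_k}\phi(y_k)-\phi(y_k(s_{k+1}))$ are bounded by $2W$ and have variance at most $4\mathrm{Var}_k$. Form their exponential supermartingale with parameter $\eta/(8W)$, using $e^u\le1+u+u^2$ for $u\le1$. By Ville's inequality, except with probability $e^{-\iota}$, their sum over the run is at most
$$\frac\eta{2W}\sum\mathrm{Var}_k+\frac{8W\iota}\eta.$$
The remaining part of $\sum\mathcal D_k\phi(y_k)$ telescopes to at most $2W+2\sum\nu_k$. The variances cancel, and $2W+8W\iota/\eta\le9W\iota/\eta=z_tB/2$. A run has at most $K$ possible starting steps.

(G4) From any history, Markov's inequality shows that a given state is reached within $2\tau$ steps with probability at least $1/2$. So (G4) fails with probability at most $KS2^{-\iota}$.

Since $2^{-\iota}\le K^{-8}$, these failure probabilities total less than $K^{-2}$. □

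## Detailed Proof

### Proof of Lemma 3

By (3), a shift of $h=e^{-t}v+(1-e^{-t})w$ certifies $b_t$. The same construction for $\pi^+$ certifies $(1-e^{-t})(\rho+\delta/2)$. It remains to gain $z_td/\tau$ when $d>0$ and $t\ne t^*$.

Write $\sigma=\sigma_t$ and $z=z_t$, and define
$$G_r(s,a)=r(s,a)-J^*+P_{sa}v-v(s),\qquad G_g(s,a)=g(s,a)-\rho+P_{sa}w-w(s).$$
By Lemma 12, $e^{t^*}\Delta=-(G_r+\lambda^*G_g)$. On zero-gap pairs, therefore,
$$f_t(s,a)-b_t+P_{sa}h-h(s)=(1-e^{t^*-t})\,G_g(s,a).\tag{18}$$
The factor $1-e^{t^*-t}$ has sign $\sigma$ and absolute value at least $z$.

In each state, the $\pi^*$-average of $G_g$ is $J_g^{\pi^*}-\rho\ge0$. It is zero when $\sigma=-1$, because then $\lambda^*>0$. So every state has a zero-gap action with $\sigma G_g\ge0$.

The line $u\mapsto J^*-\lambda^*(u-\rho)$ lies above $F$ and touches it at $\rho$. Since $F$ is affine on $[\rho-d,\rho+d]$, the two coincide there. Let $q$ be optimal for the threshold $\rho+\sigma d$. By (17), $q$ is supported on zero-gap pairs, and its constraint is tight if $\lambda^*>0$. Hence $\sigma\,q\cdot G_g=\sigma(q\cdot g-\rho)\ge d$. So some zero-gap pair, at a state $s_0$, has $\sigma G_g\ge d$.

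Let $\pi$ choose these actions. By (18),
$$f_t^\pi-b_t+P^\pi h-h\ge zd\,\mathbf 1_{s_0}.$$
Let $\varphi(s)\in[0,\tau]$ be the expected time to hit $s_0$ under $\pi$, with $\varphi(s_0)=0$. Then $\varphi-P^\pi\varphi\ge1-\tau\mathbf 1_{s_0}$. The function $h-(zd/\tau)\varphi$ has span at most $\kappa+1\le H$, and a shift of it certifies $b_t+zd/\tau$. □

### Proof of Lemma 4

By (7) and (G1), the second entry of the minimum in (9) is at least $f_t(s,a)-J+P_{sa}V$. If $h$ certifies $J$, induction gives
$$Q(s,a)\ge\min\{H,\ f_t(s,a)-J+P_{sa}h\},\qquad V\ge h\ge0.$$
So the trial does not fail.

In any trial, $V$ decreases and stays in $[0,H]$ until the trial ends. Hence $\sum\nu_k\le SH$ and $\sum\nu_k^2\le SH^2$.

Fix $(s,a)$. At its first visit, $\varepsilon_k\le H+1$. At a later visit, $V_k(s)=Q(s,a)$ because the action is greedy. The update made at the preceding visit $k'$ then gives
$$\varepsilon_k\le\sum_j(\mu_j-\underline\mu_j)+P_{sa}(V_{k'}-V_k),$$
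where the sum is evaluated at $k'$. By (G1) and the Cauchy–Schwarz inequality,
$$\varepsilon_k^2\le32LH\iota\sum_j\frac{\mu_j}{N_j}+2\big(P_{sa}(V_{k'}-V_k)\big)^2.$$
The last terms sum to at most $2H^2$ over all visits.

Within one level-$j$ block, $\mu_j$ is constant and $\sum1/N_j\le L$. On even-numbered blocks $D_j=0$. On odd-numbered blocks, $D_j$ is the decrease of $V$ over the preceding block. So the values $\mu_j$ sum to at most $H$ over the blocks of level $j$.

The pair therefore contributes at most $32H^2\iota L^3+6H^2$ to $\sum\varepsilon_k^2$. Summing over pairs and adding $SH^2$ gives at most $\Gamma$. □

### Proof of Lemma 5

By Lemma 4, every failed target exceeds $\bar J_t$. Hence $U\ge\bar J_t\ge0$, and stage $m$ has at most $2^m+1$ trials.

Number these trials backwards, $i=0,1,\dots$. Trial $i$ has target at least $\bar J_t+(i-1)2^{-m}$. Since $(u-\gamma)^+\le u^2/(4\gamma)$ for $\gamma>0$, its steps satisfy
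$$\xi_k\le2\cdot2^{-m}+\big(\varepsilon_k-(i+1)2^{-m}\big)^+\le2\cdot2^{-m}+\frac{2^m\varepsilon_k^2}{4(i+1)}.$$
By Lemma 4, stage $m$ contributes at most $2^m\Gamma(3+L/4)$ to $\sum(\xi_k+\nu_k)$. Every stage that is reached has $2^m\Gamma\le2B$. The total is thus at most $(12+L)B\le2LB$. Adding (G2) gives (14).

Now let $t$ be near. Consider a trial with $\ell$ steps and target $\bar J_t+\gamma$, where $\gamma>0$. By Lemma 12, $f_t(s_k,a_k)+\mathcal D_kh_t\le\bar J_t$. Together with (10), this gives
$$\gamma\le\varepsilon_k+\mathcal D_kV_k-\mathcal D_kh_t.$$
Summing with Lemma 4 and (G2) yields $\ell\gamma\le(\sqrt2+\frac15)\sqrt{\Gamma\ell}$. So $\ell\le4\Gamma/\gamma^2$.

Suppose a full stage $m$ ended with $U\ge\bar J_t+7\cdot2^{-m}$. Its trial $i$ would have $\gamma\ge(6+i)2^{-m}$. The stage would then last at most $4^{m+1}\Gamma\sum_{i\ge6}i^{-2}<4^m\Gamma$ steps, a contradiction.

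So stage $m+1$ starts with $U<\bar J_t+14\cdot2^{-m-1}$ and has at most $14$ trials. Stage $0$ has one trial, since its target $0$ is certified. Finally $\xi_k\le2^{-m}+\varepsilon_k$, so
$$\sum(\xi_k+\nu_k)^2\le3\sum(4^{-m}+\varepsilon_k^2+\nu_k^2)\le3(L\Gamma+14L\Gamma).\qquad\square$$

### Proof of Lemma 6

Call a completed run on a rung $t\ne t^*$ *outward* if its move leads away from $t^*$. Equivalently, $-\sigma_t\sum(g_k-x)\ge B$. We first show that the number $N$ of outward runs on $t$ in a frame satisfies
$$Nz_t\le1210L.\tag{19}$$
If $z_t<36H\iota/B$, this follows from $N\le2B/\Gamma$.

Otherwise (G3) applies. By (15) and Lemma 3, an outward run of length $\ell$ satisfies
$$z_tB\le\ell|x-\rho|+\sum\xi_k+\sum\mathcal D_ky_k.$$
Also by (15), $(\mathcal D_ky_k)^-\le z_t+\xi_k$. Substituting (G3), we get
$$\frac{z_tB}2\le\ell|x-\rho|+\frac{36H\iota\,\ell}{B}+2\sum(\xi_k+\nu_k).$$
Sum over the outward runs on $t$. By (11), Lemma 5 and $n/B=B/\Gamma$, we obtain $Nz_tB/2\le600LB+B+4LB$. This proves (19).

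Let $I$ be an edge at distance at least $|I|$ from $t^*$. Since $|I|\le1$, its endpoint $t$ closer to $t^*$ has $z_t\ge|I|/2$. Crossings of $I$ alternate in direction. So there are at most $2N+1<5000L/|I|$ of them.

Hence an edge that reaches the splitting count lies at distance less than $|I|$ from $t^*$. It also has $|I|>2^{-L}$, because there are at most $K$ crossings.

Fix $0\le j<L$. The frame's edges with length in $(2^{-j-1},2^{-j}]$ have disjoint interiors, since splitting halves the length. At most five of them lie at distance less than $2^{-j}$ from $t^*$. So at most $5L$ edges reach the count, and the cap never prevents a split. □

### Proof of Lemma 7

Let $\psi(t)=\min\{e^t-1,4/\delta\}$. We claim that there are numbers $c_t\in[0,5/\delta]$ such that every step on rung $t$ satisfies
$$J^*-r_k+\bar J_t-b_t\le\psi(t)(g_k-\rho)+c_t(\xi_k+\mathcal D_kV_k).\tag{20}$$

If $e^t-1\le4/\delta$, multiply (10) by $c_t=e^t$ and use $\bar J_t\ge b_t$.

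Otherwise take $c_t=\psi(t)/(1-e^{-t})$. Then $c_te^{-t}\le1$ and $c_t\le5/\delta$. By (10) and the second bound of Lemma 3,
$$r_k+\psi(t)(g_k-\rho)+c_t(\xi_k+\mathcal D_kV_k)\ge\psi(t)\delta/2=2\ge J^*+\bar J_t-b_t.$$
This proves (20).

By (14), the last term of (20) sums to $O(L^2B/\delta)$ over the at most $9L$ learners. Put $\tilde\psi=\psi-\lambda$. This function is $(5/\delta)$-Lipschitz, is bounded by $4/\delta$ in absolute value, and has $\tilde\psi(0)\le0\le\tilde\psi(L)$. In view of (11), it remains to show
$$\sum_k\tilde\psi(t_k)(g_k-x)\lesssim L^2B/\delta.$$

Overshoots contribute at most $4B/\delta$. So does the unfinished last run, since $Z>-B$ on rung $0$, $Z<B$ on rung $L$, and $|Z|<B$ elsewhere.

Apart from overshoots, a run that crosses $I=[u,u']$ downward contributes $\tilde\psi(u')B$. A run that crosses it upward contributes $-\tilde\psi(u)B$. Crossings alternate, so they form pairs worth at most $5|I|B/\delta$ each, with at most one crossing left over. By Lemma 6 there are $O(L/|I|)$ pairs. Each of the at most $14L$ edges therefore contributes $O(LB/\delta)$. □

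### Proof of Lemma 8

The preceding frame has parameter $B'\ge B_0/5$ and length $n'=B'^2/\Gamma$. Apply (16) to it with $\lambda=\lambda^*$. By (12) and (G2), the first sum is at least $-2LB'/\delta$. The rung $t_\circ$ was used at least $n'/(9L)$ times, so Lemma 3 gives
$$\frac{n'}{9L}\cdot\frac{z_{t_\circ}d}{\tau}\lesssim\frac{L^2B'}\delta.$$
Thus $z_{t_\circ}\lesssim\Delta_0^2/(C\tau^2)$. For $C$ large enough, $|t_\circ-t^*|\le\omega/8$.

Choose $j$ with $\omega/4<2^{-j}\le\omega/2$. Then $1\le j\le L$, because $K\ge B_0\ge4/\omega$. All points of $[t_\circ-2^{-j},t_\circ+2^{-j}]$ are within $\omega$ of $t^*$. The two endpoints lie on opposite sides of $t^*$ and have $z_t\ge\omega/16$. Both are rungs, unless the lower one is negative. It suffices to rule out outward runs on these rungs.

On such a rung $\alpha\ge1/2$. In a long frame, $|x-\rho|\le600L\Gamma/B\le d/(4\tau)$. By (15), Lemma 3, (G2) and the last bound of Lemma 5, an outward run of length $\ell$ would satisfy
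$$z_tB\le\sum(\xi_k+\mathcal D_ky_k)-\frac{\ell z_td}{4\tau}\le7\sqrt{L\Gamma\ell}-\frac{\ell z_td}{4\tau}\le\frac{49L\Gamma\tau}{z_td}.$$
This gives $B\lesssim L\Gamma\tau^3/(d\Delta_0^2)$, which contradicts $B\ge B_0$ for $C$ large enough. □

### Proof of Lemma 9

Fix a trial in stage $m$ on a near rung $t$. At its step $k$, let $\pi_k$ be the greedy policy, and put
$$\varepsilon_k(s)=\big(V_k(s)+J_k-f_t(s,\pi_k(s))-P_{s\pi_k(s)}V_k\big)^+,\qquad\bar\varepsilon_k=\max_s\varepsilon_k(s).$$
Note that $\varepsilon_k(s_k)=\varepsilon_k$.

By Lemmas 5 and 12, $J_k\ge b_{t^*}-\omega-2^{-m}$. Let $Y=V_k-h^*$ and $\theta=\bar\varepsilon_k+2^{-m}+2\omega$. Then (5) gives
$$\Delta(s,\pi_k(s))+Y(s)\le\theta+P_{s\pi_k(s)}Y\quad\text{for all }s.$$
Lemma 11 yields $sp(Y)\le\tau\theta$. Therefore
$$\Delta_k\le2\tau\theta=2\tau(\bar\varepsilon_k+2^{-m})+\Delta_0/2.$$
Either $\Delta_k=0$, or $\Delta_k\ge\Delta_0$ and hence $\Delta_k\le4\tau(\bar\varepsilon_k+2^{-m})$. In both cases
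$$\Delta_k\le\frac{\Delta_k^2}{\Delta_0}\le\frac{32\tau^2}{\Delta_0}\big(\bar\varepsilon_k^2+4^{-m}\big).\tag{21}$$

Until the trial next acts in state $s$, the row $Q(s,\cdot)$ is unchanged and $V$ can only decrease. So $\varepsilon_k(s)$ is at most the Bellman error at that visit.

In a long frame, completed runs have at least $B/2\ge T$ steps. Any $2T$ consecutive steps of the trial therefore contain $T$ steps that are consecutive in real time. By (G4) they visit every state.

So, except at the trial's last $2T$ steps, $\bar\varepsilon_k^2$ is at most the sum of the squared Bellman errors over its next $2T$ steps, counting step $k$. At the last $2T$ steps we use $\bar\varepsilon_k^2\le(H+1)^2\le\Gamma$. By Lemma 4, $\sum\bar\varepsilon_k^2\le4T\Gamma$ over the trial.

By Lemmas 5 and 8, the frame has at most $9L\cdot14L$ trials. The terms $4^{-m}$ sum to at most $9L^2\Gamma$ over the frame. Summing (21) proves the lemma. □

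### Proof of Lemma 10

Opposite crossings of an edge cancel up to overshoots. Hence, at any time, the sum of $g_k-x$ over the frame's completed runs has absolute value at most $14LB+B\le15LB$.

(i) If the current run is not on rung $L$, its sum of $g_k-x$ exceeds $-B$.

Suppose instead that it is on rung $L$ and has $\ell'$ steps. We have $g\ge f_L-1/K$, and Lemma 3 gives $\bar J_L\ge\rho+\delta/2-1/K$. By (10) and (14), the run's sum of $g_k-\rho$ is at least $\ell'\delta/2-3LB-2$.

Since $18LB+2\le R$, the first claim follows in both cases. For the second claim, $x\ge\rho$ if $X\le6R$, and $0\ge\ell(x-\rho)\ge6R-X$ otherwise.

(ii) The first frame has $X=0$. If a frame starts with $X\ge-R$, then by (i) it ends with surplus at least $-2R$. The value of $R$ at least doubles from one growing frame to the next.

(iii) The last run has $Z<B$. So the final surplus is at most
$$X+n(x-\rho)+R\le X+\max\{6R-X,-30R\}+R=7R+(X-36R)^+.\qquad\square$$

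### Proof of Theorem 2

In this proof, constants may depend on the model, and we may assume that $K$ is large. Let $-\lambda_1$ and $-\lambda_2$ be the left and right slopes of $F$ at $\rho_0$. Put $\gamma=\lambda_2-\lambda_1\in(0,\lambda_2]$.

Define $v,w,G_r,G_g$ as in the proof of Lemma 3, for the threshold $\rho_0$. Both $\lambda_1$ and $\lambda_2$ are optimal multipliers there. So Lemma 12(i) gives
$$\Delta^{(i)}:=-(G_r+\lambda_iG_g)\ge0,\qquad\gamma G_g=\Delta^{(1)}-\Delta^{(2)}.$$
In particular $G_g=0$ on the pairs used by the optimal policy. Hence $w$ can be constant only if $\rho_0$ is a value of $g$, which justifies the example given before the theorem.

Let $W=sp(w)$ and $u_k=w(s_{k+1})-P_{s_ka_k}w$. Let $\varsigma^2>0$ be the smallest variance of $w$ under any $p(\cdot|s,a)$. Then
$$g_k-\rho_0=\frac{\Delta_k^{(1)}-\Delta_k^{(2)}}{\gamma}+w(s_k)-w(s_{k+1})+u_k.\tag{22}$$

(a) Let $Y=\sum_k\Delta_k^{(1)}$. Under $p$, telescoping gives
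$$\mathbb EY=\text{Regret}(K)+\lambda_1\text{Violation}(K)+O(1)\le\text{Regret}(K)+O(1).$$
Put $\eta=1/(W\sqrt{K\ln K})$ and
$$p'(s'|s,a)=p(s'|s,a)\big(1-\eta(w(s')-P_{sa}w)\big).$$
This kernel satisfies $|p'-p|\le p/\sqrt K$. Under $p'$, the conditional mean of $u_k$ lies in $[-\eta W^2,-\eta\varsigma^2]$. Summing (22) and using zero violation under $p'$, we get
$$\mathbb E'Y\ge\gamma(\eta\varsigma^2K-W).$$

The log-likelihood ratio of $p'$ to $p$ along the trajectory is at most $-\eta\sum u_k$. By the Azuma–Hoeffding inequality, with $p'$-probability at least $1-K^{-2}$ this is at most
$$\eta^2W^2K+\eta W\sqrt{K\ln K}\le2.$$
Since $0\le Y=O(K)$, we have $\mathbb E'Y\le e^2\mathbb EY+O(1)$. Combining the bounds on $\mathbb EY$ and $\mathbb E'Y$ proves (a).

(b) Now $J^*=F(\rho_0)-\lambda_2d$, and telescoping gives
$$\text{Regret}(K)=\mathbb E\Big[\sum_k\Delta_k^{(2)}+\lambda_2X_K\Big]+O(1).$$
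For $n\le K/2$, let $M_n$ be the sum of the last $n$ terms $u_k$. On the assumed event, $X_{K-n}\ge0$ and $X_K\ge0$. Summing (22) over the last $n$ steps then yields
$$\sum_k\Delta_k^{(2)}+\gamma X_K\ge\gamma(M_n-dn-W)^+.$$
The complementary event changes the expectations by $O(1)$. Since $\lambda_2\ge\gamma$,
$$\text{Regret}(K)\ge\gamma(\mathbb EM_n^+-dn)-O(1).$$

We have $\mathbb EM_n=0$ and $\mathbb EM_n^2\ge\varsigma^2n$. The Azuma–Hoeffding inequality gives $\mathbb EM_n^4=O(n^2)$. By Hölder's inequality, for some $c_1>0$,
$$\mathbb EM_n^+=\tfrac12\mathbb E|M_n|\ge\frac{(\mathbb EM_n^2)^{3/2}}{2(\mathbb EM_n^4)^{1/2}}\ge c_1\sqrt n.$$
Choosing $n=\lfloor\min\{K/2,\ c_1^2/(4d^2)\}\rfloor$ proves (b). □
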